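# Risk-Averse Multi-Armed Bandits with an Unknown Horizon: The Exact Minimax Regret under Mean-Variance Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the mean-variance measure, the model-independent regret of multi-armed bandits is known to be of order $T^{2/3}$ when the policy may be tuned to the horizon $T$. We show that it is almost linear when the horizon is unknown, and we determine it exactly. For rewards in $[0,1]$ and any fixed number of arms, the best guarantee that holds at all large horizons is
$$
\Big(\frac{D_\rho^2}{4}+o(1)\Big)\frac{T}{\log T\cdot\log\log T\cdot\log\log\log T\cdots},
$$
where the product runs over all iterated logarithms larger than one and $D_\rho$ is an explicit function of the risk tolerance. The policy that attains this bound also attains the optimal constant in the logarithmic model-specific regret on every model with a unique optimal arm. Both optima can likewise be attained together when the horizon is known. This answers a question of Sani, Lazaric and Munos and of Vakili and Zhao.

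## I. Introduction

### A. Risk-Neutral MAB

In a multi-armed bandit (MAB) problem, a player repeatedly selects one of $K$ arms and receives a reward from that arm's unknown distribution. Regret is the loss relative to a player who knows the distributions. It is studied either for a fixed model (the model-specific setting) or for the worst model at each horizon (the model-independent setting).

When the objective is expected total reward, the optimal model-specific regret is logarithmic with a known constant [1], [2], and the optimal model-independent regret is of order $\sqrt{KT}$. One policy attains both without being told $T$ [3]. Policies that do not use $T$ are called *anytime*.

### B. Risk-Averse MAB

The mean-variance of a distribution $f$ is $\xi(f)=\sigma^2(f)-\rho\mu(f)$, where $\rho\ge0$ is the risk tolerance. Sani, Lazaric and Munos [4] applied this measure to the reward sequence $X_1,X_2,\dots$ generated by a policy $\pi$. In cumulative form, the objective is to minimize
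$$
\xi_\pi(T)=\mathbb E\Big[\sum_{t=1}^T\Big(X_t-\frac1T\sum_{s=1}^TX_s\Big)^2-\rho\sum_{t=1}^TX_t\Big].
$$
They obtained $O(T^{2/3})$ model-independent regret by exploring for a time tuned to $T$ and then committing to one arm.

Vakili and Zhao [5] proved an $\Omega(T^{2/3})$ model-independent lower bound. They also proved an $\Omega(\log T)$ model-specific lower bound for one-parameter families, and showed that a different policy matches its order. Both papers ask whether one policy can perform well in both settings.

We show that the $T^{2/3}$ lower bound is far from tight for anytime policies. Define $\Lambda(x)=1$ for $1\le x\le e$ and $\Lambda(x)=\log x\cdot\Lambda(\log x)$ for $x>e$. Let
$$
D_\rho=\begin{cases}1-\rho,&0\le\rho\le 1/2,\\ 1/(4\rho),&\rho>1/2.\end{cases}
$$
Write $R_\pi(T)$ for the worst-case regret over reward distributions on $[0,1]$. Our main result (Theorems 4 and 5) is that, for every $K\ge2$ and $\rho\ge0$,
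$$
\boxed{\ \min_{\pi\ \mathrm{anytime}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)}{T}\,R_\pi(T)=\frac{D_\rho^2}{4}.\ }\tag{1}
$$
In particular, no anytime policy has regret $O(T^{2/3})$, or even $O(T/(\log T)^{1.01})$. The guarantee of [4] therefore cannot be made horizon-free by a doubling trick or by interleaving exploration with exploitation.

We also show that optimality in the two settings is compatible, whether or not the horizon is known. Table I summarizes the results.

| | In [4], [5] | This paper |
|---|---|---|
| Model-independent, anytime | $\Omega(T^{2/3})$ | $\frac{D_\rho^2}{4}\,T/\Lambda(T)$, with matching bounds |
| Model-specific, unique optimal arm | $\Theta(\log T)$ | exact constant, attained by the same policy |
| Both settings, known horizon | open | exact constant, and minimax up to an additive $O(\log^2T)$ |
| Both settings, tied optimal arms | open | minimax order excludes polylogarithmic regret |

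*Table I. Regret under the mean-variance measure.*

### C. Motivating Applications

Consider a fund judged by its return and volatility since inception, or a treatment program judged by the outcomes of all patients so far. Neither has a fixed evaluation date. In both, moving to a better option with a different mean makes the whole record more variable for a long time. Equation (1) quantifies the cost of having to look good at every date while still learning.

### D. Related Work

Later work on this objective includes Thompson sampling [6], optimistic policies for general criteria of the empirical distribution [7], and confidence bounds under weaker tail assumptions [8]. For linear bandits, [9] obtains $\tilde O(T^{2/3})$ regret by exploring and then committing.

The optimal number of plays of a suboptimal arm under a general risk functional is studied by Chang and Tan [10] and Chang [11]. Their regret is additive over time and does not charge for the variance caused by mixing arms. The model-specific constant below is the one suggested by these results and by [5]. Our contribution there is to attain it together with the model-independent optimum.

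An unknown horizon is known to change the constant in prediction with two experts [12] and the tail of bandit regret [13]. Chen and Lu [14] show that learning forces variability in the allocation among similar arms. We know of no earlier anytime lower bound for the present problem beyond order $T^{2/3}$.

Our policy borrows several ideas. Its test uses the minimum empirical divergence of Honda and Takemura [15], a discretization as in [11], and the order of sampling of double explore-then-commit [16]. Shifting a schedule by a random phase is a familiar device in online search [17]. Iterated logarithms of every order also appear in unbounded search [18].

## II. Problem Formulation and Preliminaries

Fix $K\ge2$ and $\rho\ge0$. Let $\mathcal P$ be the set of all distributions on $[0,1]$. A model is $\mathcal F=(f_1,\dots,f_K)\in\mathcal P^K$, and each play of arm $i$ yields an independent draw from $f_i$.

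An anytime policy selects the arm $\pi(t)$ from past observations and internal randomness. A *horizon-aware* policy may also use $T$. Let $\xi^*(T)$ be the infimum of $\xi_\pi(T)$ over all policies, for the given model and horizon. As in [5],
$$
R_\pi(T;\mathcal F)=\xi_\pi(T)-\xi^*(T),\qquad R_\pi(T)=\sup_{\mathcal F\in\mathcal P^K}R_\pi(T;\mathcal F).
$$

### A. Notations

Arm $i$ has mean $\mu_i$ and mean-variance $\xi_i$, and $*$ denotes an arm minimizing $\xi_i$. Put $\Delta_i=\xi_i-\xi_*$ and $\Gamma_{i,l}=\mu_i-\mu_l$. Let $\tau_i=\tau_i(T)$ count the plays of arm $i$. With $m_t=\mu_{\pi(t)}$ and $\bar m=\frac1T\sum_{t\le T}m_t$, define
$$
V_T=\sum_{t=1}^T(m_t-\bar m)^2=\min_{c\in[0,1]}\sum_{t=1}^T(m_t-c)^2=\frac1T\sum_{i<l}\tau_i\tau_l\Gamma_{i,l}^2 \tag{2}
$$
and the *proxy regret*
$$
G_\pi(T;\mathcal F)=\mathbb E\Big[\sum_i\tau_i\Delta_i+V_T\Big].
$$
The Kullback–Leibler divergence is $I(f,g)$, and
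$$
I_{\inf}(f,y)=\inf\{I(f,g):g\in\mathcal P,\ \xi(g)\le y\},\qquad I_i=I_{\inf}(f_i,\xi_*).
$$
Logarithms are natural, $1/\infty=0$, and ties are broken by arm index. Implicit constants depend only on $K$ and $\rho$ unless other quantities have been fixed.

### B. Concentration of the Sample Mean-Variance

If the first and second moments of two laws in $\mathcal P$ each differ by at most $z$, their mean-variances differ by at most $(3+\rho)z$. Let $\bar\mu$ and $\bar\xi$ be the mean and mean-variance of the empirical law of $n$ samples. Hoeffding's inequality for the two moments gives
$$
\mathbb P\big[\,|\bar\mu-\mu|>x\ \text{ or }\ |\bar\xi-\xi|>x\,\big]\le4\exp\Big(-\frac{2nx^2}{(3+\rho)^2}\Big).\tag{3}
$$

We also use three standard facts.

- **(F1)** If $f$ is supported on $q+1$ points, the empirical law $\hat f$ of $n$ samples satisfies $\mathbb P[nI(\hat f,f)\ge\beta]\le(n+1)^{q+1}e^{-\beta}$ [19, Ch. 11].
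- **(F2)** The empirical distribution function of $n$ samples is uniformly within $x$ of the true one, except with probability at most $2e^{-2nx^2}$ [20].
- **(F3)** Let $d(f,g)$ be the $L^1$ distance between distribution functions. It metrizes weak convergence on the compact set $\mathcal P$, and $I$ is jointly lower semicontinuous [21, Lemma 1.4.3].

Since $\xi$ is continuous, (F3) implies that $I_{\inf}$ is jointly lower semicontinuous and that its infimum is attained when finite. Both claims follow by taking a convergent subsequence of near-minimizers. In particular, $I_i>0$ whenever $\Delta_i>0$.

### C. The Rate and the Constant

The natural clock for the problem is
$$
L(x)=\int_1^x\frac{dy}{y\Lambda(y)},
$$
which advances by one unit each time $x$ is exponentiated.

**Lemma 1.** *For $x\ge1$, $L(e^x)=L(x)+1$. For $e\le x\le y$,*
$$1\le\Lambda(y)/\Lambda(x)\le(\log y/\log x)^2.$$
*In particular, $\log T\le\Lambda(T)\le\log T\,(\log\log T)^2$ for $T\ge e^e$.*

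The constant $D_\rho$ is the largest distance between the means of two equally good arms.

**Lemma 2.** *Let $D(\epsilon)=\sup\{|\mu(f)-\mu(g)|: f,g\in\mathcal P,\ |\xi(f)-\xi(g)|\le\epsilon\}$. Then $D(\epsilon)\to D_\rho$ as $\epsilon\downarrow0$. Moreover, for each $\Gamma\in(0,D_\rho)$ there are $0<u_1<u_2<1$ and $v_h\in(0,u_h(1-u_h))$, $h=1,2$, such that*
$$u_2-u_1=\Gamma,\qquad v_1-\rho u_1=v_2-\rho u_2.$$

*Proof of Lemmas 1 and 2:* See Appendix A.

## III. The Known Model Case

Always playing arm $*$ need not be optimal under a known model. The bound on its loss in [5, Theorem 1] is the smaller of a term that diverges as the gaps vanish and a term of order $K\log T$. For bounded rewards we obtain $O(\log K)$, uniformly in the gaps and the horizon. The same argument shows that regret and proxy regret are interchangeable.

**Theorem 1.** *Let $\kappa=1+2\sqrt{\log K}$. For every model and horizon, always playing arm $*$ has regret at most $\kappa^2/2$. Every policy satisfies*
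$$
\Big|\sqrt{R_\pi(T;\mathcal F)}-\sqrt{G_\pi(T;\mathcal F)}\Big|\le2\kappa .
$$

*Proof:* The two quantities differ mainly by a correlation between the arm choices and the reward noise. We bound it by centering at the arm whose mean is nearest to $\bar m$. See Appendix B.

## IV. Model-Specific Regret

### A. Lower Bound on Model-Specific Regret

For a model with a unique optimal arm, let
$$
C(\mathcal F)=\sum_{i\ne*}\frac{\Delta_i+\Gamma_{i,*}^2}{I_i}.
$$
Call a policy *consistent* if its regret is $o(T^\alpha)$ for every $\alpha>0$ on every such model.

**Theorem 2.** *Every consistent policy, anytime or horizon-aware, satisfies*
$$\liminf_{T\to\infty}\frac{R_\pi(T;\mathcal F)}{\log T}\ge C(\mathcal F)$$
*on each model with a unique optimal arm.*

*Proof:* We combine Theorem 1 with the change of measure used in [1], [2], [5], [10]. See Appendix C.

### B. A Risk-Averse Learning Policy

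The policy, which we call MV-TOWER, stores its exploration rewards in a table with one row per arm. For the analysis, each row is an infinite i.i.d. sequence drawn in advance and revealed in order. Revealing an entry costs one play, and reading it again is free. Write $\bar\mu_{i,n}$ and $\bar\xi_{i,n}$ for the sample mean and sample mean-variance of the first $n$ entries of row $i$.

**The test.** For an integer $j\ge1$, put
$$
q=\lceil\sqrt j\rceil,\qquad \eta_j=j^{-1/4},\qquad \beta_j=j+(q+3)\log(j^2+1).
$$
Let $\hat f_{i,n}$ be the empirical law of the first $n$ entries of row $i$, each rounded down to a multiple of $1/q$. Test $j$ proceeds as follows.

1. Choose $c$ minimizing $\bar\xi_{c,q}$, and set $y=\bar\xi_{c,j^2}+\eta_j$.
2. For each $i\ne c$, read row $i$ until $nI_{\inf}(\hat f_{i,n},y)\ge\beta_j$ or $n=j^2$. If the inequality is reached for every $i\ne c$, return $c$.
3. Otherwise read $j^2$ entries of every row. If one arm's sample mean-variance is below all the others by more than $\eta_j$, return that arm. If not, *abstain*.

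Let $N_i(j)\le j^2$ be the number of entries of row $i$ that Test $j$ reads.

**The leaders.** At the start, draw $U$ uniformly from $[0,1)$ and an independent fair sign $Z\in\{-1,1\}$. Set
$$
a_0=e^U,\qquad a_{k+1}=e^{a_k},\qquad s_k=e^{12a_k}.
$$
With $n_k=\lceil a_k^6\rceil$, define the shortlist and the leader
$$
S_k=\Big\{i:\bar\xi_{i,n_k}\le\min_l\bar\xi_{l,n_k}+a_k^{-2}\Big\},\qquad 
\ell_k=\arg\max_{i\in S_k}Z\,\bar\mu_{i,n_k}.
$$
Thus $Z$ decides once whether the policy prefers the lowest or the highest mean among nearly optimal arms.

**The policy.** For real $t\ge1$, let $j(t)=\lfloor\log t\rfloor+1$ and $k(t)=\min\{k\ge0:s_k\ge t\}$. At time $t$, run Test $j(t)$ and play the arm it returns. If it abstains, compute and play $\ell_{k(t)}$.

If either computation asks for an unrevealed entry, stop it, play the corresponding arm, and store the reward. We call this an *exploration slot*. Rewards from other slots are not stored.

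**Lemma 3.** *There are constants $j_0$ and $C_0$, depending only on $K$ and $\rho$, with the following properties.*

*(i) For every model and $j\ge j_0$, there is an event $E_j$ determined by the table such that $\mathbb P[E_j^c]\le C_0e^{-j}/j^2$. On $E_j$, any arm $c$ returned by Test $j$ satisfies $\xi_i>\xi_c+\eta_j/2$ for all $i\ne c$.*

*(ii) Fix a model with a unique optimal arm. For all large $j$, Test $j$ returns $*$ on $E_j$. Moreover, for $i\ne*$,*
$$\limsup_{J\to\infty}\frac1J\,\mathbb E\Big[\max_{j\le J}N_i(j)\Big]\le\frac1{I_i}.$$

*Proof:* See Appendix D.

**Theorem 3.** *On every model with a unique optimal arm, MV-TOWER satisfies*
$$\lim_{T\to\infty}\frac{R_\pi(T;\mathcal F)}{\log T}=C(\mathcal F).$$

*Proof:* Suppose Test $j(t)$, run on the full table, returns $*$. Then an arm $i\ne*$ is played at time $t$ only to reveal a new entry of index at most $N_i(j(t))$. Fewer than $e^j$ slots have $j(t)=j$, so
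$$
\mathbb E[\tau_i]\le\mathbb E\Big[\max_{j\le j(T)}N_i(j)\Big]+\sum_{j\ge1}e^j\,\mathbb P[\text{Test }j\text{ does not return }*].
$$
By Lemma 3, the series converges and the first term is at most $(1/I_i+o(1))\log T$.

Taking $c=\mu_*$ in (2) gives $G_\pi\le\sum_{i\ne*}\mathbb E[\tau_i](\Delta_i+\Gamma_{i,*}^2)$. Theorem 1 now yields the upper bound. The policy is therefore consistent, and Theorem 2 yields the lower bound. ∎

## V. Model-Independent Regret

### A. Lower Bound for Anytime Policies

**Theorem 4.** *For every $0<\gamma<D_\rho^2/4$ there is $n_0=n_0(K,\rho,\gamma)$ with the following property. For every anytime policy $\pi$ and every integer $n\ge n_0$, some horizon $T\in[n,e^n]$ satisfies*
$$R_\pi(T)>\gamma\,\frac{T}{\Lambda(T)}.$$

*Proof:* We use two models in which the arms differ in mean by almost $D_\rho$ but differ in mean-variance by slightly less than $1/n$. At time $n$ the models are indistinguishable. By time $e^n$, a policy with small regret must have spent nearly all its time on the optimal arms.

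Averaged over the two models, the policy must therefore change arms about half of the time. A change of arms across a mean gap $\Gamma$ contributes about $\Gamma^2/2$ or more to $\sum_tV_t/t^2$, however it is scheduled. The sum of $1/(t\Lambda(t))$ over $[n,e^n]$ is only $1+o(1)$. Appendix E gives the details.

### B. The Matching Upper Bound

**Theorem 5.** *MV-TOWER satisfies*
$$R_\pi(T)\le\Big(\frac{D_\rho^2}{4}+o(1)\Big)\frac{T}{\Lambda(T)}.$$

*Proof:* With high probability the test never overrules the leader, so the dominant cost comes from a change of leader at one of the times $s_k$. The random phase $U$ spreads these times with density about $1/(s\Lambda(s))$. The sign $Z$ limits the expected squared jump in mean to $D_\rho^2/2+o(1)$. A change at time $s$ costs this squared jump times $s(1-s/T)$, and integrating over $s$ gives the bound. Appendix F gives the details.

Theorems 4 and 5 together prove (1).

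### C. Known Horizon and Tied Arms

Let $R^*(T)=\inf_\pi R_\pi(T)$ be the minimax regret for a known horizon. It is $O(T^{2/3})$ by [4].

**Theorem 6.** *There is a horizon-aware policy with*
$$R_\pi(T)\le R^*(T)+O(\log^2T)$$
*such that $R_\pi(T;\mathcal F)/\log T\to C(\mathcal F)$ on every model with a unique optimal arm.*

The uniqueness assumption in Theorems 3 and 6 cannot be dropped.

**Theorem 7.** *There is a model $\mathcal F_0$ with tied optimal arms for which the following holds. Let $\pi$ be anytime with $R_\pi(T)=O(T/\Lambda(T))$, or horizon-aware with $R_\pi(T)=O(T^{2/3})$. Then $R_\pi(T;\mathcal F_0)/\log^aT\to\infty$ for every $a>0$.*

*Proof of Theorems 6 and 7:* See Appendices G and H.

## VI. Conclusion and Discussion

We determined the anytime minimax regret under the mean-variance measure, including its leading constant. Not knowing the horizon raises the order from $T^{2/3}$ to $T/\Lambda(T)$. In either case, the optimal model-specific constant can be attained at no first-order cost in the worst case.

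The rate does not depend on boundedness of the rewards. Consider a class that contains $\mathcal P$ and has uniformly bounded fourth moments. Theorem 4 applies by inclusion. For the upper bound, omit the test and always follow the leader. Cauchy–Schwarz in (4) below gives $|R_\pi-G_\pi|=O(\sqrt T)$. Chebyshev's inequality gives the $O(a_k^{-2})$ failure probability that Appendix F requires. That appendix then yields $O(T/\Lambda(T))$ for the larger class.

The guarantees are asymptotic and the error terms vanish slowly, so MV-TOWER is not proposed for moderate horizons. It also relies on the random variables $U$ and $Z$. The lower bound covers all randomized policies, but we have not determined whether a deterministic policy attains the constant in (1).

## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* We have $L(e)=1$ and $\Lambda(e^x)=x\Lambda(x)$ for $x\ge1$. Hence $L(e^x)$ and $L(x)+1$ agree at $x=1$ and have the same derivative.

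The function $\Lambda$ is continuous and piecewise smooth. Its elasticity $h(x)=x\Lambda'(x)/\Lambda(x)$ vanishes on $(1,e)$ and satisfies $h(x)=(1+h(\log x))/\log x$ for almost every $x>e$. Thus $0\le h\le1$ on $(e,e^e)$, and by induction almost everywhere. It follows that $0\le h(x)\le2/\log x$ for $x>e$.

Integrating $h(x)/x$ gives the ratio bound. Applying that bound to the pair $e$ and $\log T$ gives the last claim. ∎

*Lemma 2.* The mean and variance $(u,v)$ of a law in $\mathcal P$ range over the compact set $0\le v\le u(1-u)$. Hence $D(\epsilon)\to D(0)$.

Consider a tied pair with $\Gamma=u_2-u_1>0$. Then $\Gamma\le u_2$ and $\rho\Gamma=v_2-v_1\le u_2(1-u_2)$. For $\rho>1/2$, this gives $\Gamma\le1/(4\rho)$. For $\rho\le1/2$, the inequality $\Gamma>1-\rho\ge1/2$ would give $u_2(1-u_2)\le\Gamma(1-\Gamma)<\rho\Gamma$, a contradiction. So $D(0)\le D_\rho$.

Conversely, let $0<\Gamma<D_\rho$. Take $u_2=1/2$ if $\rho>1/2$, and any $u_2\in(\Gamma,1-\rho)$ otherwise. Then $u_1=u_2-\Gamma>0$ and $\rho\Gamma<u_2(1-u_2)$. Choose $v_1>0$ small and $v_2=v_1+\rho\Gamma$. ∎

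## Appendix B: Proof of Theorem 1

Write $G=G_\pi(T;\mathcal F)$, $\zeta_t=X_t-m_t$ and $M=\sum_{t\le T}\zeta_t$. The $\zeta_t$ are martingale differences, so $\mathbb E[M^2]\le T/4$. Expanding the empirical variance gives
$$
\xi_\pi(T)-T\xi_*=G+2\,\mathbb E\Big[\sum_t(m_t-\bar m)\zeta_t\Big]-\frac{\mathbb E[M^2]}{T}.\tag{4}
$$

For each arm $i$, put $W_i=\sum_t(m_t-\mu_i)\zeta_t$ and $Q_i=\sum_t(m_t-\mu_i)^2$. Let $J$ be an arm whose mean is nearest to $\bar m$. Every $m_t$ is the mean of an arm, so
$$
T(\mu_J-\bar m)^2\le V_T,\qquad Q_J=V_T+T(\mu_J-\bar m)^2\le2V_T.
$$
The sum inside the expectation in (4) equals $W_J+(\mu_J-\bar m)M$.

By Hoeffding's lemma, $\mathbb E\exp(\lambda W_i-\lambda^2Q_i/8)\le1$ for each $i$ and each real $\lambda$. Summing over $i$ and applying Jensen's inequality gives $\mathbb E[\lambda W_J-\lambda^2Q_J/8]\le\log K$. Optimizing over $\lambda$ of either sign,
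$$|\mathbb E W_J|\le\sqrt{\mathbb E[V_T]\log K}.$$
By Cauchy–Schwarz, $|\mathbb E[(\mu_J-\bar m)M]|\le\frac12\sqrt{\mathbb E[V_T]}$. Since $\mathbb E[V_T]\le G$, every policy satisfies
$$
G-\kappa\sqrt G-\tfrac14\le\xi_\pi(T)-T\xi_*\le G+\kappa\sqrt G .
$$

The left side is at least $-(\kappa^2+1)/4\ge-\kappa^2/2$. Always playing $*$ has $G=0$, and hence $\xi_\pi(T)\le T\xi_*$. This proves the first claim and shows that $T\xi_*-\kappa^2/2\le\xi^*(T)\le T\xi_*$.

Writing $R=R_\pi(T;\mathcal F)$, we obtain $R\le(\sqrt G+\kappa)^2$ and $(\sqrt G-\kappa/2)^2\le R+\kappa^2/2$. These imply the second claim. ∎

## Appendix C: Proof of Theorem 2

By Theorem 1, a consistent policy plays each suboptimal arm $o(T^\alpha)$ times in expectation, on every model with a unique optimal arm. In particular, $\tau_*/T\to1$ in probability.

Fix $i\ne*$ with $I_i<\infty$, and let $B>I_i$. Choose $g_0$ with $\xi(g_0)\le\xi_*$ and $I(f_i,g_0)<B$. The law $g_0$ is not a point mass, since finite divergence would then force $f_i=g_0$.

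Mix $g_0$ with a small weight $w$ on the point mass at its mean. This strictly lowers $\xi$ and raises the divergence by at most $-\log(1-w)$. We obtain $g$ and $B'$ with $\xi(g)<\xi_*$ and $I(f_i,g)<B'<B$.

Let $\mathbb P'$ refer to the model with $f_i$ replaced by $g$, in which $i$ is the unique optimal arm. Put $n=\lfloor(\log T)/B\rfloor$, and let $\lambda_n$ be the log-likelihood ratio of $f_i$ to $g$ on the first $n$ rewards of arm $i$. The event $\{\tau_i\le n\}$ does not depend on later rewards of that arm. Therefore
$$
\mathbb P[\tau_i\le n]\le\mathbb P[\lambda_n>nB']+e^{nB'}\mathbb P'[\tau_i\le n]
\le\mathbb P[\lambda_n>nB']+T^{B'/B}\,\frac{\mathbb E'[T-\tau_i]}{T-n}.
$$
Both terms tend to zero, by the law of large numbers and by consistency.

Finally, (2) gives
$$
G_\pi(T;\mathcal F)\ge\mathbb E\Big[\frac{\tau_*}{T}\sum_{i\ne*}\tau_i(\Delta_i+\Gamma_{i,*}^2)\Big].
$$
Let $T\to\infty$, then let $B\downarrow I_i$ for each $i$, and apply Theorem 1. ∎

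## Appendix D: Proof of Lemma 3

*(i)* Let $f_i^q$ be the law of a rounded reward from arm $i$. Let $E_j$ be the event that, for every arm $i$,
$$
|\bar\xi_{i,j^2}-\xi_i|\le\eta_j/4\qquad\text{and}\qquad nI(\hat f_{i,n},f_i^q)<\beta_j\ \text{ for all }n\le j^2 .
$$
By (3) and (F1),
$$
\mathbb P[E_j^c]\le4K\exp\Big(-\frac{j^{3/2}}{8(3+\rho)^2}\Big)+Kj^2(j^2+1)^{q+1}e^{-\beta_j}=O(e^{-j}/j^2).
$$

Suppose $E_j$ holds and Step 2 returns $c$. For each $i\ne c$, there is an $n$ with
$$I_{\inf}(\hat f_{i,n},y)\ge\beta_j/n>I(\hat f_{i,n},f_i^q).$$
Hence $\xi(f_i^q)>y\ge\xi_c+3\eta_j/4$. Rounding changes the mean-variance by at most $2(3+\rho)/q$, which is at most $\eta_j/4$ for $j\ge j_0$. So $\xi_i>\xi_c+\eta_j/2$.

If Step 3 returns an arm, the same conclusion follows from the first condition in $E_j$.

*(ii)* On $E_j$, only $*$ can be returned. Once $\min_{i\ne*}\Delta_i>3\eta_j/2$, Step 3 cannot abstain on $E_j$. This proves the first claim.

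For each $i\ne*$, fix finite numbers $0<B_i<B_i'<I_i$. By lower semicontinuity there is $\delta>0$ such that
$$
d(f,f_i)\le\delta\ \text{ and }\ |y-\xi_*|\le\delta\quad\Longrightarrow\quad I_{\inf}(f,y)\ge B_i'.
$$
Let $r_i(j)=\lceil j/B_i\rceil$. Since $\beta_j/j\to1$, for large $j$ we have $q\le r_i(j)\le j^2$ and $r_i(j)B_i'\ge\beta_j$.

Let $H_j$ be the event that $E_j$ holds, Step 1 chooses $*$, and $d(\hat f_{i,r_i(j)},f_i)\le\delta$ for all $i\ne*$. Rounding moves a law by at most $1/q$ in the metric $d$. So (3) and (F2) give $\mathbb P[H_j^c]=O(e^{-\theta\sqrt j})$ for some $\theta>0$ that does not depend on $j$.

For large $j$, on $H_j$ we have $|y-\xi_*|\le5\eta_j/4\le\delta$. Step 2 then succeeds, and $N_i(j)\le r_i(j)$ for all $i\ne *$. Consequently,
$$
\mathbb E\Big[\max_{j\le J}N_i(j)\Big]\le r_i(J)+O(1)+\sum_jj^2\,\mathbb P[H_j^c]=\frac J{B_i}+O(1).
$$
Letting $B_i\uparrow I_i$ completes the proof. ∎

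## Appendix E: Proof of Theorem 4

**The models.** Fix $\Gamma\in(0,D_\rho)$ and take $u_h,v_h$ from Lemma 2. For $0\le v\le u(1-u)$, let $g_{u,v}$ be the mixture of Bernoulli$(u)$, with weight $v/(u(1-u))$, and the point mass at $u$. It has mean $u$ and variance $v$.

Group 1 consists of arm 1, and group 2 of all other arms. In the model $\mathcal F_0$, every arm of group $h$ has law $g_{u_h,v_h}$, so all arms are tied. For small $\epsilon>0$, obtain $\mathcal F_h^\epsilon$ from $\mathcal F_0$ by replacing $v_h$ with $v_h-\epsilon$.

Under $\mathcal F_h^\epsilon$, group $h$ is optimal and the other group has gap $\epsilon$. The change moves a reward law by $O(\epsilon)$ in total variation. Let $p_h(t)$ be the fraction of the first $t$ slots spent on group $h$.

**Lemma 4.** *Under $\mathcal F_h^\epsilon$, every anytime policy satisfies, for all integers $1\le n<N$,*
$$
\sum_{t=n}^{N-1}\frac{G_\pi(t;\mathcal F_h^\epsilon)}{t^2}\ge\frac{\Gamma^2}{2}\Big(1-\mathbb E[p_h(n)]-\frac{2G_\pi(N;\mathcal F_h^\epsilon)}{\epsilon N}-\frac1n\Big).
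$$

*Proof:* Write $p_t=p_h(t)$. Because the policy is anytime, all horizons refer to one sample path. On that path, $p_{t+1}\le p_t+(1-p_t)/(t+1)$, and so
$$
p_{t+1}^2-p_t^2\le\frac{2p_t(1-p_t)}{t}+\frac1{(t+1)^2}.
$$
By (2), $V_t=\Gamma^2tp_t(1-p_t)$. Summing over $t$ gives
$$
\sum_{t=n}^{N-1}\frac{V_t}{t^2}\ge\frac{\Gamma^2}{2}\Big(p_N^2-p_n^2-\frac1n\Big).
$$
Use $p_n^2\le p_n$ and $p_N^2\ge1-2(1-p_N)$, and take expectations. The lemma follows from $G_\pi(t)\ge\mathbb E[V_t]$ and $G_\pi(N)\ge\epsilon N\,\mathbb E[1-p_N]$. ∎

**Proof of the theorem.** Choose $\gamma'$ and $\Gamma<D_\rho$ with $\gamma<\gamma'<\Gamma^2/4$. Put
$$N=\lfloor e^n\rfloor,\qquad\epsilon=\frac1{n\sqrt{\log n}}.$$
Suppose $R_\pi(t)\le\gamma t/\Lambda(t)$ for all integers $t\in[n,N]$. All error terms below are uniform in $\pi$.

By Theorem 1, for large $n$ we have $G_\pi(t;\mathcal F)\le\gamma't/\Lambda(t)$ on this range, for every model. Lemma 1 then gives
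$$
\sum_{t=n}^{N-1}\frac{G_\pi(t;\mathcal F_h^\epsilon)}{t^2}\le\gamma'\Big(\frac1n+L(N)-L(n)\Big)\le\gamma'\Big(1+\frac1n\Big).\tag{5}
$$
Also, $\Lambda(N)\ge\Lambda(e^{n-1})\ge(n-1)\log(n-1)$, so
$$\frac{G_\pi(N;\mathcal F_h^\epsilon)}{\epsilon N}\le\frac{\gamma'}{\epsilon\Lambda(N)}=o(1).$$

The first $n$ slots under $\mathcal F_h^\epsilon$ and under $\mathcal F_0$ can be coupled to agree except with probability $O(n\epsilon)=o(1)$. Since $p_1(n)+p_2(n)=1$,
$$
\mathbb E_{\mathcal F_1^\epsilon}[p_1(n)]+\mathbb E_{\mathcal F_2^\epsilon}[p_2(n)]\le1+o(1).
$$
Adding Lemma 4 for $h=1,2$ and comparing with (5) yields
$$2\gamma'(1+1/n)\ge\frac{\Gamma^2}{2}(1-o(1)).$$
This contradicts $\gamma'<\Gamma^2/4$ for large $n$. ∎

## Appendix F: Proof of Theorem 5

Let $T$ be large and put $T_0=T/\log^2T$. All estimates are uniform in the model and in $U$. By Lemma 1, $T_0=o(T/\Lambda(T))$, so terms of order $T_0$ are negligible.

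**Step 1: The schedule.** If $k(t)\ge1$, then $a_{k(t)-1}<(\log t)/12\le a_{k(t)}$. Hence, for all $t\ge 1$,
$$
\frac{\log t}{12}\le a_{k(t)}\le\max\{e,t^{1/12}\}.\tag{6}
$$
Each exploration slot up to time $T$ reveals a new entry of index at most $\max\{j(T)^2,n_{k(T)}\}$. By (6), there are $O(\sqrt T)$ such slots.

Since $s_{k+1}=\exp(12s_k^{1/12})$, the interval $[T_0,T)$ contains at most one $s_k$. Thus $k(t)$ takes at most two values on $[T_0,T]$, and they are consecutive.

**Step 2: A good event.** Call $k$ *accurate* if $|\bar\mu_{i,n_k}-\mu_i|$ and $|\bar\xi_{i,n_k}-\xi_i|$ are at most $a_k^{-2}/4$ for all $i$. By (3), given $U$, this fails with probability at most
$$4K\exp\Big(-\frac{a_k^2}{8(3+\rho)^2}\Big)=O(a_k^{-2}).$$
If $k$ is accurate, then
$$
\{i:\Delta_i\le\tfrac12a_k^{-2}\}\subseteq S_k\subseteq\{i:\Delta_i\le\tfrac32a_k^{-2}\}.\tag{7}
$$

Let $\mathcal E$ be the event that $E_j$ holds for all $j\ge j(T_0)$ and that $k(t)$ is accurate for all $t\in[T_0,T]$. By Lemma 3 and (6), $\mathbb P[\mathcal E^c]=O(1/\log^2T)$. So $\mathcal E^c$ contributes $O(T_0)$ to the proxy regret. The event $\mathcal E$ depends on $U$ and the table, but not on $Z$.

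**Step 3: Reduction to the leaders.** On $\mathcal E$, (6) and (7) show that every leader on $[T_0,T]$ has gap $O(1/\log^2T)$. This is less than $\eta_{j(T)}/2$. By Lemma 3(i), any arm returned by a test during this period must therefore be the current leader.

The actual arm sequence thus differs from
$$\tilde\pi(t)=\ell_{k(\max\{t,T_0\})},\qquad t=1,\dots,T,$$
in at most $T_0+O(\sqrt T)$ slots. By the minimum formula in (2), changing one slot changes $\sum_i\tau_i\Delta_i+V_T$ by $O(1)$. The gaps along $\tilde\pi$ sum to $O(T_0)$.

The sequence $\tilde\pi$ changes arm at most once, after slot $\lfloor s_k\rfloor$ for some $s_k\in[T_0,T)$. Applying the last formula in (2) to $\tilde\pi$, we obtain on $\mathcal E$
$$
\sum_i\tau_i\Delta_i+V_T\le\sum_{k:\,s_k\in[T_0,T)}(\mu_{\ell_k}-\mu_{\ell_{k+1}})^2\,s_k\Big(1-\frac{s_k}T\Big)+O(T_0).\tag{8}
$$

**Step 4: Averaging over $Z$.** Fix $U$ and a table in $\mathcal E$, and suppose $s_k\in[T_0,T)$. Since $3a_k^2\le e^{2a_k}=a_{k+1}^2$, (7) gives $S_{k+1}\subseteq S_k$.

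Let $[u_-,u_+]$ and $[u_-',u_+']$ be the smallest intervals containing the true means of $S_k$ and $S_{k+1}$, respectively. The second lies inside the first, and $u_+-u_-\le D(\frac32a_k^{-2})$.

Each leader's mean lies in its interval, within $a_k^{-2}/2$ of the endpoint selected by $Z$. So the jump $|\mu_{\ell_k}-\mu_{\ell_{k+1}}|$ is at most
$$
u_+-u_+'+\tfrac12a_k^{-2}\quad\text{if }Z=1,\qquad\qquad u_-'-u_-+\tfrac12a_k^{-2}\quad\text{if }Z=-1 .
$$
These two nonnegative bounds sum to at most $u_+-u_-+a_k^{-2}$. By Lemma 2,
$$
\mathbb E_Z\big[(\mu_{\ell_k}-\mu_{\ell_{k+1}})^2\big]\le\frac12\Big(D(\tfrac32a_k^{-2})+a_k^{-2}\Big)^2\le\frac{D_\rho^2}{2}+o(1).\tag{9}
$$

**Step 5: Averaging over $U$.** By Lemma 1, $L(a_k)=k+U$. The expected number of these points in a subset of $[0,\infty)$ is its Lebesgue measure. Hence, for $s\ge e^{12}$, the points $s_k$ have mean density
$$
\frac{d}{ds}L\Big(\frac{\log s}{12}\Big)=\frac1{s\log s\;\Lambda((\log s)/12)} .
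$$
It follows that
$$
\mathbb E\Big[\sum_{k:\,s_k\in[T_0,T)}s_k\Big(1-\frac{s_k}T\Big)\Big]
\le\frac{\int_0^T(1-s/T)\,ds}{\log T_0\;\Lambda((\log T_0)/12)}
=(1+o(1))\frac{T}{2\Lambda(T)}.\tag{10}
$$
The last step uses $\Lambda(T)=\log T\cdot\Lambda(\log T)$ and the ratio bound of Lemma 1.

Combining (8), (9) and (10) gives $G_\pi(T;\mathcal F)\le(D_\rho^2/4+o(1))T/\Lambda(T)$, uniformly in $\mathcal F$. Theorem 1 transfers this bound to the regret. ∎

## Appendix G: Proof of Theorem 6

For large $T$, first run Test $j(T)$, which takes at most $Kj(T)^2$ slots. If it returns an arm, play that arm for the remaining time. Otherwise, start afresh a policy $\pi^\circ$ with $R_{\pi^\circ}(T)\le R^*(T)+1$.

For $i\ne*$,
$$\mathbb E[\tau_i]\le\mathbb E[N_i(j(T))]+T\,\mathbb P[\text{Test }j(T)\text{ does not return }*].$$
The model-specific claim follows exactly as in Theorem 3.

The cumulative mean-variance of a sequence $x_1,\dots,x_T$ equals $\min_{c\in[0,1]}\sum_t[(x_t-c)^2-\rho x_t]$. It does not depend on the order of the terms, and replacing one term changes it by at most $1+\rho$. Up to an error $O(\log^2T)$, we may therefore replace the actual rewards by those of a full $T$-slot run of the second phase.

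Given the table, that run has regret at most $R^*(T)+1$ if the test abstains. It has regret at most $\kappa^2/2$ if the test returns an optimal arm, by Theorem 1. The remaining case has regret $O(T)$ and probability $O(1/T)$, by Lemma 3(i). ∎

## Appendix H: Proof of Theorem 7

Take $\mathcal F_0$ from Appendix E, with $\Gamma=D_\rho/2$. If the claim fails, then for some $a\ge1$ there are infinitely many $n$ with $R_\pi(n;\mathcal F_0)\le\log^an$. We work along these $n$, using the policy for horizon $n$ in the horizon-aware case.

By Theorem 1, $\mathbb E[V_n]=O(\log^an)$. Also $V_n\ge\frac12\Gamma^2n\min_hp_h(n)$. By Markov's inequality, for large $n$ some group $h$ satisfies
$$\mathbb P_{\mathcal F_0}\big[np_h(n)\le\log^{a+1}n\big]\ge1/3 .$$
This event depends on the rewards of group $h$ only through the first $\lfloor\log^{a+1}n\rfloor$ of them.

Put $\epsilon=(\log n)^{-a-2}$. Coupling those rewards shows that the event has probability at least $1/3-o(1)$ under $\mathcal F_h^\epsilon$. Hence
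$$\mathbb E_{\mathcal F_h^\epsilon}[p_h(n)]\le2/3+o(1).$$
In the horizon-aware case, this gives $G_\pi(n;\mathcal F_h^\epsilon)\ge\epsilon n/4$ for large $n$. By Theorem 1, that contradicts $R_\pi(n)=O(n^{2/3})$.

In the anytime case, take $N=\lfloor\exp(\log^{a+3}n)\rfloor$. Then $G_\pi(N;\mathcal F_h^\epsilon)/(\epsilon N)=O(1/\log n)$, and Lemma 4 gives
$$\sum_{t=n}^{N-1}\frac{G_\pi(t;\mathcal F_h^\epsilon)}{t^2}\ge\frac{\Gamma^2}{6}-o(1).$$
As in (5), the same sum is $O(1/n+L(N)-L(n))$. With $x=\log\log n$, Lemma 1 gives
$$
L(N)-L(n)\le L((a+3)x)-L(x)\le\frac{\log(a+3)}{\Lambda(x)}\to0,
$$
a contradiction. ∎
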